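# Pseudorandom functions and uniform learnability for every class closed under projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection of a Boolean function replaces each input by a constant or a literal. It increases neither the size nor the depth of a circuit. A circuit class that can compute Nisan–Wigderson designs and parities is known to be non-uniformly learnable in subexponential time if and only if it contains no exponentially secure pseudorandom functions. In this paper we prove a dichotomy for every class closed under projections, and at every level of accuracy.

For each constant $0<\eta\le 1/2$, exactly one of two things happens. Either the polynomial-size members of the class can be learned with error at most $\eta-2^{-n^\gamma}$ in time $2^{n^\gamma}$ for every $\gamma>0$, or they include a function family that, on infinitely many lengths, looks to exponential-time tests as if a $2\eta$ fraction of its values were fair coins. For $\eta=1/2$ the alternatives are weak learning and pseudorandom functions. Learning is with membership queries under the uniform distribution.

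The theorem holds with uniform algorithms on both sides, and also with advice on both sides. In these two versions the family need not be efficiently samplable. Requiring it to be samplable corresponds exactly to uniform learning on average. The main step is to show that a random projection of a hard function is already pseudorandom.

## 1 Introduction

We study when the difficulty of learning a concept class $\Lambda$ is explained by pseudorandomness inside $\Lambda$ itself.

One direction is classical. A learner predicts values that it has not queried, which is impossible for a random function. So a learnable class contains no pseudorandom function family (PRF).

Oliveira and Santhanam [2] proved a non-uniform converse, building on the learners that Carmosino, Impagliazzo, Kabanets and Kolokolova [3] obtained from natural proofs [4]. Binnendyk [1] asked when the learner can be an ordinary algorithm. Using the uniform minmax theorem of Vadhan and Zheng [9], that paper derives one from the assumption that a single procedure builds a distinguisher from samples of any given family.

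All three works place the target inside a Nisan–Wigderson generator [5] and need the resulting function to stay in $\Lambda$. They therefore treat classes that contain $AC^0[p]$ and can absorb additional layers. This excludes threshold circuits of a fixed depth, depth-three circuits, and most classes studied in learning theory. Karchmer [6] asks whether natural proofs yield learners for classes that do not contain $AC^0[p]$. The known dichotomy also says nothing about intermediate accuracy. If the best error that efficient learners can reach is $0.1$, what pseudorandom object accounts for that number?

We assume only that $\Lambda$ is closed under projections. Call a family a $\delta$-PRF if it is indistinguishable from a source in which a $\delta$ fraction of the values are fair coins. Our main result, Theorem 10, says that for every constant $0<\eta\le1/2$:

> $\Lambda$ can be learned with error below $\eta$ in subexponential time if and only if $\Lambda$ contains no $2\eta$-PRF.

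Here learning uses membership queries under the uniform distribution, and hypotheses are general circuits. Security is exponential in the input length and holds on infinitely many lengths. We prove the statement in three settings:

- Learners and distinguishers both take advice.
- Learners and distinguishers are both uniform. Each family may be broken by a different algorithm, and no method for finding that algorithm is assumed.
- Learners, distinguishers and key generation are all uniform, with key generation in polynomial time. Learning is then on average over samplable targets, in the tradition of Blum, Furst, Kearns and Lipton [17]. This setting needs efficient evaluation and projection of descriptions.

The pseudorandom family is simply a random projection of the target onto $\ell$ variables. Hence natural proofs against *any* projection-closed class give weak learners for that class, with no loss in size or depth (Corollary 8). If the class is also closed under XOR, the absence of PRFs gives inverse-polynomial error in the first two settings (Corollary 11).

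The cost of the reduction is essentially optimal. A distinguisher of size $2^{O(\ell)}$ and advantage $2^{-O(\ell)}$ yields a weak learner running in time $n^{O(\ell^2)}$ when $\ell\ge\log\log n$. For $2\le\ell\le n^{1/3}$, a reduction that works for arbitrary targets needs $n^{\Omega(\ell^2)}$ queries (Theorem 12).

We do not derive worst-case learning from the absence of efficiently keyed PRFs. Nor do we remove the learner's advice when the distinguishers themselves need advice.

### 1.1 Organization of the paper

Section 2 contains the definitions. Section 3 proves the easy direction and explains where earlier proofs of the converse use the strength of the class. Section 4 proves our main tool and applies it to obtain a hardcore theorem for projections. Section 5 proves the dichotomy. The appendix proves the lower bound.

## 2 Basics - Definitions, notation and standard results

### 2.1 Circuit classes

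Let $X=\{0,1\}^n$ with $n\ge2$. Boolean functions take values in $\{-1,1\}$, so XOR is multiplication. With $x$ uniform in $X$, we write
$$\langle u,v\rangle=\mathbb E_x[u(x)v(x)],\qquad \|u\|^2=\langle u,u\rangle,\qquad \mathrm{err}(h,f)=\Pr_x[h(x)\ne f(x)].$$
We set $\mathrm{sgn}(0)=1$. Randomized algorithms may draw uniformly from any finite range.

**Class:** A class $\Lambda$ specifies nonempty sets $\Lambda_n[s]$, increasing in $s$, of $n$-variable functions of size at most $s$.

**Projection:** A projection of $f$ onto variables $a_1,\dots,a_\ell$ replaces each input of $f$ by $0$, $1$, some $a_j$, or some $\neg a_j$. The class $\Lambda$ is *closed under projections* if every such projection of a member of $\Lambda_n[s]$ lies in $\Lambda_\ell[s]$.

Any class of circuits specified by its depth and the gate types in each layer has this property, provided that literals, constants and repeated wires are allowed. So do formulas, decision trees and branching programs.

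**Ensemble:** An ensemble in $\Lambda$ is a sequence of distributions $\mathcal F_\lambda$ over $\Lambda_n[n^c]$. Here $c$ is a constant, $n=n(\lambda)$ is computable in time $poly(\lambda)$, and $\lambda^{1/c}\le n\le\lambda$ for large $\lambda$. The ensemble is *samplable* if a description of a sample can be drawn in time $poly(\lambda)$. Whenever we discuss samplable ensembles, we assume that descriptions can be evaluated and projected in polynomial time.

### 2.2 Pseudorandom functions

**Test:** A test reads an entire truth table and outputs $0$ or $1$. Its *advantage* between two distributions is the absolute difference of its acceptance probabilities.

**$\delta$-random source:** Draw a function $g$ and a set $H\subseteq\{0,1\}^n$ from any joint distribution with $\mathbb E|H|\ge\delta2^n$. Then replace the values of $g$ on $H$ by independent fair signs. The resulting distribution is a $\delta$-random source. The only $1$-random source is the uniformly random function.

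**$\delta$-PRF:** An ensemble $\mathcal G$ is a $\delta$-PRF if there are $\delta$-random sources $Y_\lambda$ and an infinite set $I$ with the following property. Every randomized test that is given $\lambda$ and runs in time $2^{O(n)}$ has advantage $2^{-\omega(n)}$ between $\mathcal G_\lambda$ and $Y_\lambda$, as $\lambda\to\infty$ in $I$. A **PRF** is a $1$-PRF.

### 2.3 Learning

**Learner:** A learner has oracle access to $f$ and outputs a circuit $h$. Its *error* is the expectation of $\mathrm{err}(h,f)$.

**Learnable below $\eta$:** $\Lambda$ is learnable below $\eta$ if, for all $c$ and all $\gamma>0$, some learner runs in time $2^{n^\gamma}$ and has error at most $\eta-2^{-n^\gamma}$ on every $f\in\Lambda_n[n^c]$, for all large $n$.

In the *average-case* version, such a learner must exist for every samplable ensemble $\mathcal F$ in $\Lambda$ and every $\gamma>0$. It is given $\lambda$, and its error is averaged over $f\sim\mathcal F_\lambda$.

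**The three settings:**

| Setting | Learners and tests | Learning | PRF ensembles |
|---|---|---|---|
| Non-uniform | with advice | worst-case | arbitrary |
| Uniform | without advice | worst-case | arbitrary |
| Efficiently keyed | without advice | average-case | samplable |

Advice depends only on $n$ or $\lambda$, and its length is bounded by the running time.

### 2.4 The projection generator

Fix $\ell\ge1$. Throughout, let
$$A=\{0,1\}^\ell,\qquad A^*=A\setminus\{0\},\qquad q=2^\ell.$$
Addition in $A$ is modulo 2.

**Frame:** A random frame $\omega=(\pi,z)$ consists of a uniform map $\pi:[n]\to[\ell]$ and an independent uniform $z\in X$. For each $a\in A$ it defines a map $\omega_a:X\to X$ by
$$(\omega_ax)_i=\begin{cases}x_i&\text{if }a_{\pi(i)}=0,\\ z_i&\text{if }a_{\pi(i)}=1.\end{cases}$$
Note that $\omega_0x=x$.

**Random projection:** For $u:X\to[-1,1]$, the distribution $\mathrm{Proj}(u)$ is sampled as follows. Draw $x$ and $\omega$ independently. Output a table of independent signs indexed by $A$, in which entry $a$ has mean $u(\omega_ax)$.

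For Boolean $f$, this table is the projection $a\mapsto f(\omega_ax)$. We also define
$$\mathrm{dens}(u)=1-\mathbb E_x|u(x)|.$$

**Lemma 1 - Properties of random projections:**

(a) For uniform $x$ and each $b\in A$, the tuples $(\omega_ax)_{a\in A}$ and $(\omega_{a+b}x)_{a\in A}$ have the same distribution. In particular, each $\omega_ax$ is uniform.

(b) $\mathrm{Proj}(u)$ is a $\mathrm{dens}(u)$-random source.

(c) The product of $k$ independent samples of $\mathrm{Proj}(u)$ is within statistical distance $\frac q2(1-\mathrm{dens}(u))^k$ of a random function.

**Proof:** For (a), exchange $x_i$ and $z_i$ whenever $b_{\pi(i)}=1$. This preserves the distribution of $(x,\pi,z)$ and turns one tuple into the other.

For (b), let $g(a)=\mathrm{sgn}\,u(\omega_ax)$, and put each $a$ in $H$ independently with probability $1-|u(\omega_ax)|$.

For (c), condition on the $k$ points and frames. The entries of the product are then independent, and a sign with mean $\mu$ has distance $|\mu|/2$ from a fair sign. For each entry, the expectation of $|\mu|$ is $(1-\mathrm{dens}(u))^k$. ∎

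### 2.5 Multilinear extensions and the minmax theorem

We identify a function $\Phi:\{-1,1\}^m\to[-1,1]$ with its multilinear extension to $[-1,1]^m$. Its value at $y$ is its expectation on independent signs with means $y_i$. On this domain, $\Phi$ and all its first and second partial derivatives are bounded by $1$ in absolute value. The derivative $\partial_b\Phi$ is multilinear, does not depend on $y_b$, and is half the difference of two values of $\Phi$.

**Theorem 2 - Minmax theorem (von Neumann):** Let $\mathcal P$ be a polytope, $\mathcal R$ a finite set, and $M(P,R)$ a payoff that is affine in $P$. There is a distribution over $\mathcal R$ whose expected payoff against every $P\in\mathcal P$ is at least $\min_P\max_RM(P,R)$.

## 3 Learnability and PRFs: what the known arguments give

### 3.1 Learnability implies non-existence of PRF

The classical argument extends to partial randomness.

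**Lemma 3 - Learners give distinguishers:** In each of the three settings, a class that is learnable below $\eta$ contains no $2\eta$-PRF.

**Proof:** Let $\mathcal G$ be an ensemble allowed in the setting, and take a learner for it with $\gamma=1/2$. The test runs this learner on the given table for $2^{\sqrt n}$ steps, using a constant hypothesis if none is produced. It accepts if the hypothesis is wrong at a random point. On $\mathcal G_\lambda$ it accepts with probability at most $\eta-2^{-\sqrt n}$.

On a $2\eta$-random source, the unqueried values on $H$ remain fair signs given everything the learner has seen. So the test accepts with probability at least $\eta-2^{\sqrt n-n}$. Its advantage exceeds $2^{-n}$ for all large $\lambda$. ∎

### 3.2 Where the converse uses the strength of the class

The proofs in [1, 2, 3] turn a distinguisher into a rule that predicts $f(x)$ from values of $f$ at other points. Those points depend on $x$, so the rule is not yet a hypothesis. A Nisan–Wigderson design makes each point depend on few bits of $x$, and the learner can then tabulate all the values in advance. The class must be able to compute the design.

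For a projection, the point $\omega_ax$ can retain about $n-n/\ell$ bits of $x$. Tabulation then costs about $2^{n-n/\ell}$. Karchmer [7] uses this pattern of points to obtain learners with running times of that form.

It is natural to apply the rule recursively, since every application overwrites more bits of $x$. However, the rule needs correct values and returns only weak predictions. It has no guarantee on its own outputs. The next section resolves this by constructing artificial values on which the rule *behaves* as it does on the true ones.

## 4 Learning local averages, with application to a hardcore theorem

### 4.1 Local averages

**Definition:** For $\Phi:\{-1,1\}^{A^*}\to[-1,1]$ and $u:X\to[-1,1]$, the *local average* of $u$ is
$$P_\Phi u(x)=\mathbb E_\omega\,\Phi\big((u(\omega_ax))_{a\in A^*}\big).$$
Position $a=0$, which holds $u(x)$, is omitted.

**Theorem 4 - Every local average is learnable:** There is an algorithm that takes $0<\varepsilon<1$, a circuit of size $t$ computing $\Phi$ in binary, and oracle access to an arbitrary $u:X\to[-1,1]$. It outputs a circuit $h:X\to[-1,1]$, without oracle gates, such that
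$$\mathbb E\,\|h-P_\Phi u\|\le\varepsilon .$$
The running time and the size of $h$ are at most $(q\log n/\varepsilon)^{O(\ell\log n)}\,poly(t)$.

The proof replaces $u$ repeatedly by a function with nearly the same local average. Each replacement reads its predecessor only through maps that overwrite some coordinates at random. After enough replacements, the queries to $u$ have almost forgotten $x$.

The greedy step below is in the style of Blackwell [14] and Frank and Wolfe [15]. The forgetting is the mechanism behind coupling from the past [16]. The closest learning algorithm we know is Gheorghiu's [8], which uses predictions on one block of variables as labels for the next, with additive losses. That algorithm preserves correlation with a fixed DNF or $AC^0$ circuit and relies on simplification under restrictions. We must preserve the output of an arbitrary nonlinear rule.

**Proof:** Write $P=P_\Phi$, and set
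$$D=\lceil\ell\ln n\rceil,\qquad T=\lceil(16Dq/\varepsilon)^2\rceil .$$
We define Boolean functions $g_{e,j}$ on all of $X$, for *epochs* $e=0,\dots,D$ and $j=1,\dots,T$. Let $w_e=\frac1T\sum_jg_{e,j}$. We first analyze these functions and then show how to evaluate them.

*Epoch 0.* Let $g_{0,j}(x)=1$ if and only if $u(x)\ge-1+2j/T$. Then $|w_0-u|\le2/T$ pointwise, so
$$\|Pw_0-Pu\|\le2q/T.\tag{1}$$

*Step $(e,j)$, for $e\ge1$.* Steps are performed in lexicographic order. Consider the two lists
$$V=(g_{e,1},\dots,g_{e,j-1},\,g_{e-1,j},\dots,g_{e-1,T}),\qquad W=(g_{e-1,1},\dots,g_{e-1,T}).$$
Let $v$ be the average of $V$, and let $r=Pv-Pw_{e-1}$. Define
$$G(x)=\sum_{b\in A^*}\mathbb E_\omega\Big[r(\omega_bx)\;\partial_b\Phi\big((v(\omega_{a+b}x))_{a\in A^*\setminus\{b\}}\big)\Big].$$

We estimate $G$ by sampling. A *call* $V(y)$ or $W(y)$ evaluates a uniformly chosen member of that list at $y$. One *trial* draws independent frames $\omega,\omega'$ and has value
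$$\sum_{b\in A^*}\Big[\Phi\big((V(\omega'_a\omega_bx))_{a\in A^*}\big)-\Phi\big((W(\omega'_a\omega_bx))_{a\in A^*}\big)\Big]\,\partial_b\Phi\big((V(\omega_{a+b}x))_{a\in A^*\setminus\{b\}}\big).\tag{2}$$
Each call in (2) chooses its member independently. All random choices are made once and used for every $x$.

Given $\omega$, the bracket has mean $r(\omega_bx)$ by multilinearity, and it is independent of the last factor. Hence (2) has mean $G(x)$. Its absolute value is at most $2q$. Let $\hat G$ be the average of $T^2$ fresh independent trials. Conditioned on all earlier steps,
$$\mathbb E\,|\hat G(x)-G(x)|\le2q/T\quad\text{for every }x.\tag{3}$$
Define $g_{e,j}=-\mathrm{sgn}\,\hat G$.

*Final step.* Let $V=(g_{D,1},\dots,g_{D,T})$. Let $h(x)$ be the average of $T^2$ independent trials of $\Phi((V(\omega_ax))_{a\in A^*})$, again with the same choices for every $x$. Then
$$\mathbb E\,\|h-Pw_D\|\le1/T.\tag{4}$$

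**Claim A:** For every $e\ge1$, we have $\mathbb E\|Pw_e-Pw_{e-1}\|^2\le20q^2/T$.

Step $(e,j)$ changes $v$ to $v+d$, where $d=(g_{e,j}-g_{e-1,j})/T$ and $|d|\le2/T$. The derivative bounds give $|P(v+d)-Pv|\le2q/T$ pointwise. By Taylor's theorem, $P(v+d)-Pv$ is pointwise within $2q^2/T^2$ of
$$L(x)=\sum_{b\in A^*}\mathbb E_\omega\Big[d(\omega_bx)\,\partial_b\Phi\big((v(\omega_ax))_{a\in A^*\setminus\{b\}}\big)\Big].$$
Applying Lemma 1(a) with shift $b$ to the $b$-th term gives $\langle r,L\rangle=\langle G,d\rangle$. Since $|r|\le2$, the new residual $r'=P(v+d)-Pw_{e-1}$ satisfies
$$\|r'\|^2\le\|r\|^2+2\langle G,d\rangle+\frac{8q^2}{T^2}+\frac{4q^2}{T^2}.$$

The choice of $g_{e,j}$ ensures that $\hat G(x)d(x)\le0$ for every $x$. By (3),
$$\mathbb E\,[2\langle G,d\rangle]\le\mathbb E\,[2\langle G-\hat G,d\rangle]\le8q/T^2 .$$
So each step increases $\mathbb E\|r\|^2$ by at most $20q^2/T^2$. The epoch begins with $r=0$ and ends, after $T$ steps, with $v=w_e$. This proves Claim A.

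By (1), (4), Claim A and the triangle inequality,
$$\mathbb E\|h-Pu\|\le\frac{2q}T+Dq\sqrt{\frac{20}T}+\frac1T\le\frac{8Dq}{\sqrt T}\le\frac\varepsilon2.\tag{5}$$

It remains to compute $h$. The *maps of a step* are the maps $\omega_c$ and $\omega'_a\omega_b$ appearing in its trials. All the indices $a,b,c$ are nonzero. For the last factor of (2), this holds because $\partial_b\Phi$ omits $a=b$.

Each map either keeps a coordinate or overwrites it with a constant. It overwrites different coordinates independently, each with probability at least $1/\ell$. Maps of different steps are independent. In total there are at most $M=(DT+1)T^2q^2$ maps.

Call a composition of $D$ maps from distinct steps a *word*. Let $S\subseteq X$ be the union of the images of all words.

**Claim B:** The expected sum of the image sizes of all words is at most $3M^D$.

A word keeps each coordinate independently, with probability at most $(1-1/\ell)^D\le1/n$. If it keeps $i$ coordinates, its image is a subcube of size $2^i$. The expected size is therefore at most $(1+1/n)^n<3$. There are at most $M^D$ words, which proves Claim B.

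*The algorithm.* Draw all the random choices and compute the sum in Claim B. If it exceeds $6M^D/\varepsilon$, output the zero function. This happens with probability at most $\varepsilon/2$, so it adds at most $\varepsilon/2$ to (5). Otherwise, query $u$ on $S$ and store the values of all $g_{0,j}$ on $S$.

To compute $h(x)$, unfold the definitions recursively. Every call goes to a strictly earlier function and applies a map of the calling step to the current point. So the maps along a chain of calls come from distinct steps. After $D$ or more calls the point lies in $S$, because the last $D$ maps form a word.

A function of epoch $e$ calls only functions of epochs $e$ and $e-1$. A chain that reaches epoch 0 therefore has at least $D$ calls, and the value it needs has been stored.

Chains with fewer than $D$ calls reach at most $M^D$ points. Thus the whole recursion involves at most $M^D+|S|$ points and $(D+1)T+1$ functions. We compute each function at each point at most once and remember the result. Each such computation costs $poly(M,n,t)$. Since $M=poly(Dq/\varepsilon)$, the stated time bound follows, and this evaluation procedure converts to the required circuit. ∎

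### 4.2 A distinguisher gives a correction

For a deterministic test $R$ on $\ell$-variable tables, let $\Psi_R(u)$ be its acceptance probability on $\mathrm{Proj}(u)$.

**Lemma 5 - Correction lemma:** Given $\varepsilon$, a test $R$ of size $t$, and oracles for $f,p:X\to[-1,1]$, one can output a circuit $h:X\to[-1,1]$ without oracle gates such that
$$\Big|\mathbb E\langle h,f-p\rangle-\frac{\Psi_R(f)-\Psi_R(p)}q\Big|\le\varepsilon .$$
The time and size bounds are those of Theorem 4.

**Proof:** We have $\Psi_R(u)=\mathbb E_{x,\omega}R((u(\omega_ax))_{a\in A})$. Define
$$\Phi(y)=\frac1q\sum_{b\in A}(\partial_bR)\big((y_{a+b})_{a\in A\setminus\{b\}}\big).$$
This function is multilinear, is bounded by $1$, and does not involve $y_0$. On sign vectors it is computed by $2q$ runs of $R$.

Put $u_\theta=p+\theta(f-p)$ and $\psi(\theta)=\Psi_R(u_\theta)$ for $\theta\in[0,1]$. The chain rule and Lemma 1(a) give
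$$\psi'(\theta)=q\,\langle P_\Phi u_\theta,\,f-p\rangle,\qquad|\psi''(\theta)|\le4q^2 .$$
Let $J=\lceil4q/\varepsilon\rceil$, and choose $\theta$ uniformly from $\{0,1/J,\dots,(J-1)/J\}$. Then $\mathbb E\,\psi'(\theta)/q$ is within $2q/J\le\varepsilon/2$ of $(\psi(1)-\psi(0))/q$.

Apply Theorem 4 to $\Phi$ and $u_\theta$ with accuracy $\varepsilon/4$. Since $\|f-p\|\le2$, this adds an error of at most $\varepsilon/2$. ∎

### 4.3 The hardcore theorem

Impagliazzo's hardcore theorem [11], with Holenstein's optimal density [12], says that a function that cannot be computed with error below $\eta$ looks random on a $2\eta$ fraction of inputs. Those inputs are examined one at a time. We prove a constructive version for tests that see the entire truth table of a projection.

Given Lemma 5, the argument follows the regularity method of Trevisan, Tulsiani and Vadhan [10]. A calibration condition supplies the factor 2, as in [13].

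**Theorem 6 - Hardcore theorem for projections:** There is an algorithm that takes $0<\alpha\le1/2$ and randomized circuits $R_1,\dots,R_m$ of total size $t$, each reading $k$ tables on $\ell$ variables. With oracle access to an arbitrary Boolean $f$, it runs in time
$$(qk\log n/\alpha)^{O(\ell\log n)}\,poly(t)$$
and outputs a circuit $p:X\to[-1,1]$. With probability at least $1-\alpha$, the run is *successful*, meaning that:

(i) every $R_j$ has advantage at most $\alpha$ between $k$ independent samples of $\mathrm{Proj}(f)$ and $k$ independent samples of $\mathrm{Proj}(p)$;

(ii) $|2\,\mathrm{err}(\mathrm{sgn}\,p,f)-\mathrm{dens}(p)|\le\alpha$.

**Proof:** For the current $p$ and $j\ge1$, let $\Delta_j$ be the acceptance probability of $R_j$ on tables from $f$ minus its acceptance probability on tables from $p$. Let
$$\Delta_0=\langle\mathrm{sgn}\,p,\,f-p\rangle=\mathrm{dens}(p)-2\,\mathrm{err}(\mathrm{sgn}\,p,f).$$
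We need $|\Delta_j|\le\alpha$ for all $j\ge0$.

Set $\tau=\alpha/(4kq)$ and $B=\lceil2/(\alpha\tau^2)\rceil$. Start with $p=0$, and repeat the following for at most $B$ rounds. Output the last $p$.

1. Estimate every $\Delta_j$ to within $\alpha/4$ by sampling. Use enough samples that all estimates in all rounds are accurate with probability at least $1-\alpha/2$.
2. If all estimates have absolute value at most $3\alpha/4$, stop. Otherwise choose a violating $j$, and let $\sigma$ be the sign of its estimate.
3. If $j=0$, let $h=\mathrm{sgn}\,p$. If $j\ge1$, choose $i\in[k]$ uniformly. Fill the inputs of $R_j$ before position $i$ with samples of $\mathrm{Proj}(f)$, fill those after it with samples of $\mathrm{Proj}(p)$, and fix its coins at random. Apply Lemma 5 with accuracy $\tau$ to the resulting one-table test $R$ to obtain $h$.
4. Replace $p$ by $p+\tau\sigma h$, truncated to $[-1,1]$.

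Suppose the estimates are accurate. If the algorithm stops in step 2, the run is successful. Otherwise $\sigma\Delta_j\ge\alpha/2$. For $j\ge1$, telescoping over $i$ gives $\mathbb E[\Psi_R(f)-\Psi_R(p)]=\Delta_j/k$. So in both cases of step 3,
$$\mathbb E\langle\sigma h,f-p\rangle\ge\frac\alpha{2kq}-\tau=\tau .$$
Truncation cannot increase the distance to $f$. The update therefore lowers $\|f-p\|^2$ by at least $2\tau^2-\tau^2=\tau^2$ in expectation.

Call a round *good* if it performs an update and all estimates so far are accurate. This is determined before $h$ is drawn. Freeze the potential $\|f-p\|^2$ at the first round that is not good. The potential starts at $1$ and is nonnegative, so the expected number of good rounds is at most $1/\tau^2$. Hence all $B$ rounds are good with probability at most $\alpha/2$. The total failure probability is at most $\alpha$.

Each update extends the circuit for $p$ by some arithmetic and at most one circuit from Lemma 5. The size of that circuit does not depend on the size of $p$. Sizes therefore add over the rounds, which gives the time bound. ∎

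## 5 Non-existence of PRF implies learnability: projection-closed classes

### 5.1 Distinguishers for projections imply learners

We first show that random projections can take the place of the black-box generator in [1, 2].

**Theorem 7 - Reconstruction:** Suppose we are given oracle access to a Boolean $f$, a number $0<\rho\le1$, and a randomized test $R$ of size $t$.

(a) If $R$ has advantage at least $\rho$ between $\mathrm{Proj}(f)$ and a random function, then $f$ can be learned with error at most $\frac12-\frac\rho{4q}$ in time $(q\log n/\rho)^{O(\ell\log n)}poly(t)$.

(b) Let $0<\varepsilon<1$ and $k=\lceil\varepsilon^{-1}\ln(q/\rho)\rceil$. If $R$ has advantage at least $\rho$ between the XOR of $k$ independent samples of $\mathrm{Proj}(f)$ and a random function, then $f$ can be learned with error at most $\varepsilon$ in time $(q\log n/(\rho\varepsilon))^{O(\ell\log n)}poly(t)$.

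**Proof:** Take $k=1$ in part (a). Apply Theorem 6 to the test that multiplies its $k$ tables and runs $R$, and output $\mathrm{sgn}\,p$. If $\alpha\le\rho/4$, then by (i) and Lemma 1(c), every successful run satisfies
$$\tfrac q2(1-\mathrm{dens}(p))^k\ge\rho-\alpha\ge\tfrac34\rho .$$

For (a), take $\alpha=\rho/(4q)\le1/8$. Then $1-\mathrm{dens}(p)\ge6\alpha$, and (ii) gives $\langle\mathrm{sgn}\,p,f\rangle\ge5\alpha$. Including unsuccessful runs, the expected correlation is at least $5\alpha(1-\alpha)-\alpha\ge2\alpha$. So the error is at most $1/2-\alpha$.

For (b), take $\alpha=\min(\rho,\varepsilon)/4$. Then $e^{-k\,\mathrm{dens}(p)}\ge\rho/q$, so $\mathrm{dens}(p)\le\varepsilon$. The error is at most $(\varepsilon+\alpha)/2+\alpha\le\varepsilon$. ∎

The learner can sample both distributions in Theorem 7 using its own queries. So the theorem also applies when $R$ is built from samples, as assumed in [1].

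**Corollary 8 - Natural proofs imply weak learners:** Let $\Lambda$ be closed under projections. Suppose a test of size $t$ accepts at least a $\rho$ fraction of all $\ell$-variable functions and no member of $\Lambda_\ell[s]$. Given this test, $\Lambda_n[s]$ can be learned, for every $n$, with the error and time of Theorem 7(a).

**Proof:** For $f\in\Lambda_n[s]$, the test rejects every sample of $\mathrm{Proj}(f)$. ∎

For example, a natural proof of a $2^{\ell^{\Omega(1)}}$ lower bound for depth-two threshold circuits would give a quasi-polynomial-time learner, with inverse quasi-polynomial advantage, for such circuits of polynomial size. The learner is uniform if the natural property is.

### 5.2 Failure of the learner implies pseudorandomness

For a list $\mathcal R$ of tests, let $\mathrm{Learn}(\mathcal R,\alpha)$ run Theorem 6 with $k=1$ and output $\mathrm{sgn}\,p$.

**Lemma 9 - Error $\eta$ gives density $2\eta$:** Let $0<\eta\le1/2$, and let $\mathcal F$ be any distribution over $n$-variable Boolean functions. Let $\mathcal G$ be the distribution of a random projection of $f\sim\mathcal F$. If $\mathrm{Learn}(\mathcal R,\alpha)$ has error at least $\eta-\alpha$ on average over $\mathcal F$, then there is a $2\eta$-random source $Y$ such that every test in $\mathcal R$ has advantage at most $7q\alpha$ between $\mathcal G$ and $Y$.

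**Proof:** Define $Y_0$ by drawing $f\sim\mathcal F$, running the algorithm to get $p$, and sampling $\mathrm{Proj}(p)$. By (i) and the failure bound, each listed test has advantage at most $2\alpha$ between $\mathcal G$ and $Y_0$.

The proof of Lemma 1(b) describes $Y_0$ by a pair $(g,H)$ with $\mathbb E|H|=\delta_0q$, where $\delta_0=\mathbb E\,\mathrm{dens}(p)$. The quantity $2\,\mathrm{err}(\mathrm{sgn}\,p,f)-\mathrm{dens}(p)$ is at most $\alpha$ on successful runs and at most $2$ on all runs. Thus
$$\delta_0\ge2(\eta-\alpha)-3\alpha=2\eta-5\alpha .$$

If $\delta_0\ge2\eta$, take $Y=Y_0$. Otherwise, add each position outside $H$ to $H$ independently with probability $(2\eta-\delta_0)/(1-\delta_0)$. This defines a $2\eta$-random source $Y$. The expected number of added positions is at most $5q\alpha$, which bounds the statistical distance between $Y$ and $Y_0$. ∎

### 5.3 Proof of the dichotomy

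**Theorem 10 - Dichotomy at every error level:** Let $\Lambda$ be closed under projections, and let $0<\eta\le1/2$ be a constant. In each of the three settings of Section 2.3, exactly one of the following holds:

1. $\Lambda$ is learnable below $\eta$.
2. $\Lambda$ contains a $2\eta$-PRF.

**Proof:** By Lemma 3, the two statements cannot both hold. We assume that statement 2 fails and construct the learners.

Fix $\gamma$. We may assume that $1/\gamma$ is an integer, since decreasing $\gamma$ strengthens the requirement. Put $\ell=\lfloor n^{\gamma/4}\rfloor$. Taking a random $\ell$-variable projection turns an ensemble in $\Lambda$ into another ensemble in $\Lambda$, because $n\le poly(\ell)$. It also preserves samplability.

We will run $\mathrm{Learn}(\mathcal R,\alpha)$ with $1/\alpha$ and the total size of $\mathcal R$ both $2^{O(\ell^2)}$. For large $n$, its time is $2^{O(\ell^3\log n)}\le2^{n^\gamma}$, and $\alpha\ge2^{-n^\gamma}$. So it suffices to show that its error is eventually below $\eta-\alpha$.

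*Uniform and efficiently keyed settings.* Let $\alpha=2^{-\ell^2}$. Let $\mathcal R$ consist of the first $\ell$ probabilistic machines, each given $\lambda$ and stopped after $2^{\ell^2}$ steps. This defines a uniform learner.

In the efficiently keyed setting, let $\mathcal F$ be any samplable ensemble in $\Lambda$. In the uniform setting, fix $c$, take $\lambda=n$, and let $\mathcal F_n$ be concentrated on a member of $\Lambda_n[n^c]$ on which this learner has the largest error.

Suppose that the error on $\mathcal F_\lambda$ is at least $\eta-\alpha$ for all $\lambda$ in an infinite set $I$. Let $\mathcal G$ be the projected ensemble. For $\lambda\in I$, let $Y_\lambda$ be the source given by Lemma 9.

Any fixed test running in time $2^{O(\ell)}$ eventually belongs to $\mathcal R$ and is not stopped early. Its advantage between $\mathcal G_\lambda$ and $Y_\lambda$ is then at most $7\cdot2^{\ell-\ell^2}=2^{-\omega(\ell)}$. So $\mathcal G$ is a $2\eta$-PRF in $\Lambda$, and it is samplable if $\mathcal F$ is. This contradicts our assumption.

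*Non-uniform setting.* Fix $c$, take $\lambda=n$, and let $\alpha=2^{-\ell^2}/(10q)$. We use a variant of the PRF distinguisher game of [2].

- Player 1 chooses a distribution $\mathcal G$ over $\ell$-variable projections of members of $\Lambda_n[n^c]$, together with a $2\eta$-random source $Y$. These pairs form a polytope.
- Player 2 chooses a test $R$ that is a circuit of size at most $2^{\ell^2}$, or the complement of one.
- The payoff is $\mathbb E\,R(\mathcal G)-\mathbb E\,R(Y)$.

If the value of the game were at most $2^{-\ell^2}$ for infinitely many $n$, the optimal pairs would form a $2\eta$-PRF. So for all large $n$ the value exceeds $10q\alpha$. By Theorem 2, some distribution over tests has payoff above $10q\alpha$ against every pair.

We reduce its support as in [18]. There are $2^q$ tables. By Hoeffding's inequality, some multiset of $O(q/\alpha^2)$ tests matches the acceptance probability of this distribution to within $\alpha$ on every table. Choosing a random member of the multiset gives a single test $R_n$ of size $2^{O(\ell^2)}$. Its advantage on every pair exceeds $10q\alpha-2\alpha>7q\alpha$.

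Give $R_n$ to the learner as advice, and set $\mathcal R=(R_n)$. If the error on some $f\in\Lambda_n[n^c]$ were at least $\eta-\alpha$, Lemma 9 would produce a pair on which $R_n$ has advantage at most $7q\alpha$. This is impossible. ∎

### 5.4 Closure under XOR implies strong learners

Say that $\Lambda$ is *closed under XOR* if the product of $k$ members of $\Lambda_n[s]$ lies in $\Lambda_n[poly(k,s,n)]$.

**Corollary 11 - No PRF implies strong learners:** Let $\Lambda$ be closed under projections and XOR. In the uniform setting, and in the non-uniform setting, if $\Lambda$ contains no PRF then for all $c,\gamma>0$ the class $\Lambda_n[n^c]$ can be learned with error at most $n^{-c}$ in time $2^{n^\gamma}$, for all large $n$.

**Proof:** Choose $\ell$ and $\alpha$ as in Theorem 10. Put $\varepsilon=n^{-c}/2$ and $k=\lceil\varepsilon^{-1}\ln(1/\alpha)\rceil$. Then $k\le poly(n)$, and $\alpha\le\varepsilon$ for large $n$. Modify $\mathrm{Learn}$ so that every listed test is applied to the product of $k$ tables. The time remains $2^{O(\ell^3\log n)}$.

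Suppose its error on $f$ exceeds $2\varepsilon$. Then some successful run has $\mathrm{err}(\mathrm{sgn}\,p,f)>\varepsilon$, and hence $\mathrm{dens}(p)\ge\varepsilon$ by (ii). By (i) and Lemma 1(c), each listed test has advantage at most $\alpha+q\alpha/2\le7q\alpha$ between a random function and the product of $k$ random projections of $f$.

This is the conclusion of Lemma 9 for $\eta=1/2$, with products of $k$ projections in place of projections. These products lie in $\Lambda_\ell[poly(\ell)]$. Making this substitution in the two worst-case arguments of Theorem 10 shows that the error is eventually at most $2\varepsilon$. ∎

## 6 Appendix

### 6.1 Proof that the reconstruction exponent is optimal

Let $R$ be the test that accepts a table $g$ if and only if $g(0,\dots,0)=g(1,0,\dots,0)$.

**Theorem 12 - Lower bound for reconstruction:** Let $\ell\ge2$, $\rho=16^{-\ell}/8$ and $\beta>0$. Suppose a learner makes at most $Q\ge1$ queries and has error at most $1/2-\beta$ on every $f$ for which $R$ has advantage at least $\rho$ between $\mathrm{Proj}(f)$ and a random function. Then
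$$Q\ge(\rho\beta/2)^3\,\big(n/(2\ell^2)\big)^{\ell^2}.$$

For $\beta=\rho/(4q)$ and $\log\log n\le\ell\le n^{1/3}$, this bound is $n^{\Omega(\ell^2)}$, while Theorem 7(a) gives $n^{O(\ell^2)}$.

**Proof:** Let $d=2\ell^2$, and let $Z$ be a centered Gaussian process on $X$ with covariance
$$K(x,y)=(1-2\,\mathrm{dist}(x,y)/n)^d,$$
where $\mathrm{dist}$ is Hamming distance. This is a valid covariance because it is a power of an inner product. Let $f=\mathrm{sgn}\,Z$. We use the identity $\mathbb E[f(x)f(y)]=\frac2\pi\arcsin K(x,y)$. Since $0\le K\le1$, this value lies between $\frac2\pi K(x,y)$ and $K(x,y)$.

Regard $K$ as an operator under the uniform measure on $X$. It has trace $1$. Its entries are nonnegative and all its rows have the same average $\kappa$, so its norm is $\kappa$. The moment bound for a sum of independent signs gives $\kappa\le(d/n)^{d/2}$.

*The test often succeeds.* Let $a(f)\le1/2$ be the acceptance probability of $R$ on $\mathrm{Proj}(f)$ minus $1/2$. The two points compared by $R$ differ in each coordinate with probability $1/(2\ell)$. By Jensen's inequality,
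$$\mathbb E\,a(f)\ge\tfrac1\pi(1-1/\ell)^d\ge\tfrac1\pi16^{-\ell}\ge2\rho .$$
Hence $a(f)\ge\rho$ with probability at least $2\rho$. The learner's output $h$ must therefore satisfy
$$\mathbb E|\langle h,f\rangle|\ge4\rho\beta.\tag{6}$$

*Few queries reveal little.* Fix the learner's coins, and reveal the value of $Z$ at each query. Given the transcript, $Z=m+W$, where $m$ is the conditional mean and $W$ is a centered Gaussian process with some covariance $K'$. We have $0\preceq K-K'\preceq K$, and $K-K'$ has rank at most $Q$. Therefore
$$\mathbb E\|m\|^2=\mathbb E\,\mathrm{tr}(K-K')\le Q\kappa .$$

Given the transcript, draw an independent centered Gaussian process $m'$ with covariance $K-K'$, and put $Z'=m'+W$. The conditional law of $Z'$ is the original law of $Z$. So $Z'$ is independent of $h$, and
$$\mathbb E\langle h,\mathrm{sgn}\,Z'\rangle^2\le\mathbb E_{x,y}K(x,y)=\kappa .$$
Also, $\mathbb E\|Z-Z'\|^2\le2Q\kappa$.

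Put $\theta=(Q\kappa)^{1/3}$. The signs of $Z(x)$ and $Z'(x)$ can differ only if $|Z(x)|\le\theta$ or $|Z(x)-Z'(x)|>\theta$. For random $x$, this has probability at most $\theta+2Q\kappa/\theta^2=3\theta$. It follows that
$$\mathbb E|\langle h,f\rangle|\le\sqrt\kappa+6\theta\le7(Q\kappa)^{1/3}.$$
Averaging over the learner's coins and comparing with (6) proves the theorem. ∎
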